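# Slice-Wise Low-Rank Tensor Regression: Oracle Rates from Odd Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

A slice-wise low-rank penalty acts on the matrix slices of a tensor along one chosen pair of modes. We ask what is gained by choosing several pairs, which we view as the edges of a graph $G$. For an order-$N$ tensor with side $d$ and slices of rank $r$, the effective number of parameters is of order $rd^{N-1}$ if $G$ is bipartite and $r^2d^{N-2}$ otherwise. The latter is the count of an oracle that knows the singular subspaces of all slices in one orientation. For incoherent tensors the count falls to $r^{N-\alpha}d^{\alpha}$, where $\alpha$ is the independence number of $G$. Under a minimum signal strength condition, a plain sum of SCAD or MCP penalties attains all these rates in polynomial time, without logarithmic loss. We prove matching lower bounds, extend the worst-case rate to unequal dimensions and ranks, and show that no weighted sum of nuclear norms improves on $rd^{N-1}$. Without the signal condition, the dichotomy persists up to logarithms.

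## 1. Introduction

Regression with a tensor coefficient has too many parameters to be useful without structural assumptions. One such assumption is that the matrix slices along two given modes have low rank. For side $d$, order $N$, rank $r$, noise variance $\sigma^2$ and $n$ samples, the optimal squared error is then of order $\sigma^2rd^{N-1}/n$. See Raskutti et al. (2019) and Chen et al. (2019), who treat $N=3$. Wang et al. (2025) place the SCAD (Fan & Li, 2001) or MCP (Zhang, 2010) penalty on the singular values of the slices. Their benchmark is an oracle that knows the row and column space of every slice. It fits $r^2$ numbers per slice and has error $\sigma^2r^2d^{N-2}/n$.

When $d\gg r$, one orientation of slices cannot deliver that error. But a coefficient may have low-rank slices in several orientations at once, and it is easy to add up the corresponding penalties. *Which sets of orientations suffice to match the oracle, and does the summed penalty match it?*

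Sums of convex penalties typically do no better than their best summand (Oymak et al., 2015; Mu et al., 2014). Nonconvex sums have been studied for mode unfoldings (Yao et al., 2022) and for row-sparse low-rank matrices (Kümmerle & Maly, 2023). Zheng et al. (2020) sum convex penalties on Fourier-transformed slices over all pairs of modes. The constraint set itself appears in algebraic statistics. For $r=1$ it encodes pairwise conditional independence (Swanson & Taylor, 2013), and the Hammersley–Clifford theorem describes its positive points (Lauritzen, 1996). For higher ranks, components and dimensions have been computed for families of order-3 tensors with two orientations (Clarke et al., 2020; Alexandr et al., 2025; Alexandersson et al., 2026). Karam (2026) uses slices of bounded rank to compare notions of tensor rank. To our knowledge, the dependence of the dimension or the estimation rate on a general graph of orientations has not been determined.

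In this paper, we determine both. Matching the oracle is possible exactly when the graph contains an odd cycle, and the summed nonconvex penalty then does so. The upper bound needs no incoherence and no assumption on the angles between the different tangent spaces. Its proof converts an unsatisfiable 2-SAT formula into an eigenvalue bound. Under incoherence the same estimator attains a faster rate, which extends the Hammersley–Clifford parameter count to rank $r$. All proofs are in the Appendix.

## 2. Preliminary

Tensors lie in $\mathbb R^{d_1\times\cdots\times d_N}$ with $N\ge2$ and $d_j\ge2$, and $D=\prod_jd_j$. Positions are written $x=(x_1,\dots,x_N)$, and $1_x$ is the coordinate tensor at $x$. The Frobenius norm is $\|\cdot\|_F$. Linear maps on tensors have operator norm $\|\cdot\|_{\rm op}$ and Hilbert–Schmidt norm $\|\cdot\|_{\rm HS}$. The constants $c,C,C_1$, and those in $\lesssim$ and $\asymp$, depend only on $N$ and on $\kappa$ from Assumption 2.

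**Slices.** For $e=\{j,k\}$, an $e$-slice is a matrix obtained by fixing all indices other than $x_j$ and $x_k$. Let $\|A\|_e$ be the sum of the nuclear norms of the $e$-slices of $A$. The dual norm $\|A\|_{e,*}$ is their largest spectral norm.

**Graphs.** Fix a graph $G$ on $\{1,\dots,N\}$ with nonempty edge set $E$ and independence number $\alpha$. A smallest vertex cover has $N-\alpha$ vertices. Each edge $\{j,k\}$ has two *arcs*, $a=(j\to k)$ and $\bar a=(k\to j)$. A *direction* of $G$ chooses one arc from each edge.

## 3. Problem Formulation

### 3.1. Tensor Regression

We observe $n$ independent copies of
$$Y=\langle X,A^\star\rangle+\xi,$$
where $X\in\mathbb R^{d_1\times\cdots\times d_M}$, $1\le M\le N$, and the product contracts the first $M$ modes. Put $D_0=d_1\cdots d_M$. Given ranks $1\le r_{\{j,k\}}\le\min(d_j,d_k)$, the coefficient belongs to
$$\Theta=\{A:\text{ every $e$-slice of $A$ has rank at most } r_e,\ \text{for all } e\in E\}.$$
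The *balanced case* is $d_j=d$ and $r_e=r$ for all $j$ and $e$.

### 3.2. Proposed Problem

With $\mathcal L(A)=\frac1{2n}\sum_i\|Y^{(i)}-\langle X^{(i)},A\rangle\|_F^2$, consider
$$\min_{A\in\mathcal C}\ \mathcal L(A)+\mathcal R(A),\qquad \mathcal R(A)=\sum_{e\in E}\ \sum_{e\text{-slices }\mathbf M}\ \sum_s p_{\lambda_e}(\sigma_s(\mathbf M)).\tag{1}$$
As in Loh & Wainwright (2015), we use a convex side constraint when $n$ is small. Fix an edge $e_0$, let $\widetilde A$ minimize $\mathcal L(A)+\lambda_{e_0}\|A\|_{e_0}$, and set
$$\mathcal C=\{A:\ 8\tau\|A-\widetilde A\|_{e_0}\le\lambda_{e_0}\}.$$
The number $\tau$ is specified in Section 4.2. It vanishes when $n\ge C_1D_0$, and (1) is then unconstrained. The estimator does not use the ranks.

### 3.3. Nonconvex Regularization

**Assumption 1.** *We have $p_\lambda(t)=\lambda|t|+q_\lambda(t)$, where $q_\lambda$ is even and concave with $\zeta$-Lipschitz derivative. Moreover, $p'_\lambda(t)=0$ for $t\ge\gamma\lambda$.*

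SCAD satisfies this with $\zeta=1/(\gamma-1)$, and MCP with $\zeta=1/\gamma$. By Lemma 5, $\mathcal R+\frac{\zeta|E|}2\|\cdot\|_F^2$ is convex. We define $\partial\mathcal R(A)$ as its subdifferential minus $\zeta|E|A$. A point $\widehat A\in\mathcal C$ is *stationary* if some $Z\in\partial\mathcal R(\widehat A)$ satisfies $\langle\nabla\mathcal L(\widehat A)+Z,A-\widehat A\rangle\ge0$ for all $A\in\mathcal C$. Every local minimizer is stationary.

## 4. Main Theory

### 4.1. Preliminaries

**Assumption 2.** *We have $\mathrm{vec}(X)\sim N(0,\Sigma)$ with $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$. The noise is independent of $X$ and has independent $N(0,\sigma^2)$ entries.*

**Assumption 3** (Minimum signal strength). *We have $A^\star\in\Theta$, and for each $e\in E$ the nonzero singular values of its $e$-slices are at least $\gamma\lambda_e$.*

Two quantities govern the rates. Give the arc $j\to k$ the weight $w(j\to k)=r_{\{j,k\}}/d_j$, and give a directed path the product of the weights of its arcs. Define
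$$\Phi=D\ \max_{o}\ \min_{\pi}\ w(\pi),\tag{2}$$
where $o$ ranges over the directions of $G$, and $\pi$ over the directed paths in $o$ with one or two arcs.

A direction has no two-arc path exactly when every vertex is a source or a sink. Such a direction exists exactly when $G$ is bipartite. In the balanced case, therefore,
$$\Phi=\begin{cases}rd^{N-1}&\text{if $G$ is bipartite,}\\ r^2d^{N-2}&\text{if $G$ contains an odd cycle.}\end{cases}\tag{3}$$

For an arc $a=(j\to k)$, view the $\{j,k\}$-slices as matrices with rows indexed by mode $j$. Let $P_a$ multiply each slice on the left by the orthogonal projector onto the column space of the corresponding slice of $A^\star$. The *leverage scores* are $h_a(x)=\langle1_x,P_a1_x\rangle$. Let $\theta_j$ be the largest leverage score of an arc leaving $j$, with $\theta_j=1$ if $j$ is isolated. Define
$$\Psi(A^\star)=D\max_{J\text{ a vertex cover of }G}\ \prod_{j\in J}\theta_j.$$
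In the balanced case, call $A^\star$ *$\varrho$-incoherent* if all leverage scores are at most $\varrho r/d$. Then $\Psi(A^\star)\le(\varrho r)^{N-\alpha}d^\alpha$.

### 4.2. Statistical Error Analysis

Fix $\delta\in(0,1/2)$. For $e=\{j,k\}$ put
$$m_e=d_j+d_k+\log(D/\delta),\qquad S_e=\frac{r_eD}{d_jd_k}.$$
Let $\mu=1/(4\kappa)$ and let $C_1$ be a large constant. Set $\tau=C_1m_{e_0}/n$ if $n<C_1D_0$, and $\tau=0$ otherwise.

#### 4.2.1. Nonconvex Regularization

**Theorem 4** (Upper bound). *Suppose that Assumptions 1–3 hold, $\zeta|E|\le\mu/4$, and*
$$\lambda_e\ge C\sigma\Big(\sqrt{\tfrac{m_e}n}+\tfrac{m_e}n\Big)\quad(e\in E),\qquad n\ge C\min\{D_0,\,S_{e_0}m_{e_0}\}+C\log\tfrac1\delta .$$
*With probability at least $1-\delta$, every stationary point of (1) satisfies*
$$\|\widehat A-A^\star\|_F^2\lesssim\frac{\sigma^2\log^2(1/\delta)}{n}\,\min\{\Phi,\Psi(A^\star)\}.\tag{4}$$

We may take $\gamma$ constant. In the balanced case with $n\gtrsim d$ and fixed $\delta$, the required signal is then of order $\sigma\sqrt{d/n}$, the noise level of a single slice.

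**Theorem 5** (Lower bound). *Let Assumption 2 hold and fix any $\nu>0$. For every estimator there is $A^\star\in\Theta$, whose $e$-slices ($e\in E$) have no singular value in $(0,\nu)$, such that*
$$\|\widehat A-A^\star\|_F^2\gtrsim\sigma^2\Phi/n$$
*with probability at least $1/3$. In the balanced case with $r\mid d$, the same holds with $A^\star$ also $2$-incoherent and $\Phi$ replaced by $r^{N-\alpha}d^\alpha$.*

Thus one estimator is rate-optimal for every graph, both in the worst case and over incoherent tensors. The table lists some optimal errors in units of $\sigma^2/n$.

| Graph | Worst case | Incoherent |
|---|---|---|
| one edge | $rd^{N-1}$ | $rd^{N-1}$ |
| two edges, $N=3$ | $rd^2$ | $rd^2$ |
| triangle, $N=3$ | $r^2d$ | $r^2d$ |
| 4-cycle, $N=4$ | $rd^3$ | $r^2d^2$ |
| 5-cycle, $N=5$ | $r^2d^3$ | $r^3d^2$ |
| complete, $N\ge3$ | $r^2d^{N-2}$ | $r^{N-1}d$ |

The first row shows that the one-orientation bound in Theorem 9 of Wang et al. (2025) cannot hold as stated when $d\gg r+\log D$. We do not use that theorem.

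#### 4.2.2. Convex Regularization

In the balanced case with $r\mid d$, let $A^\circ$ be the indicator of $\{x:\sum_jx_j\equiv0\bmod r\}$. Each of its slices has $r$ equal nonzero singular values, and it is $1$-incoherent.

**Theorem 6** (Nuclear norms). *Let Assumption 2 hold, $n\ge CD_0$, and $A^\star=tA^\circ/\|A^\circ\|_F$ with $t\ge\sigma\sqrt{D/n}$. With probability at least $1-Ce^{-cn}-Ce^{-crd^{N-1}}$, simultaneously for all weights $\lambda_e\ge0$, the minimizer of $\mathcal L(A)+\sum_e\lambda_e\|A\|_e$ satisfies*
$$\|\widehat A-A^\star\|_F^2\gtrsim\sigma^2rd^{N-1}/n.$$

For large $t$, even the best-tuned convex sum therefore loses a factor of order $(d/r)^{N-1-\alpha}$ against (1).

#### 4.2.3. Arbitrary Signal Strength

**Theorem 7** (No signal condition). *The real algebraic set $\Theta$ has dimension $\asymp\Phi$. In the balanced case, let Assumption 2 hold and put $H=\Phi\log d\,\log(r+1)$.*

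*(i) If $A^\star\in\Theta$ and $n\ge CH$, then with probability at least $1-Ce^{-cH}$ every minimizer of $\mathcal L$ over $\Theta$ satisfies $\|\widehat A-A^\star\|_F^2\lesssim\sigma^2H/n$.*

*(ii) If $N\ge3$ and $d\ge C$, then for every estimator there is $A^\star\in\Theta$ such that $\|\widehat A-A^\star\|_F^2\gtrsim\sigma^2d^{N-2}(\log d)/n$ with probability at least $1/3$.*

So the dichotomy (3) is a property of the model itself. If $G$ has an odd cycle and $r$ is bounded, the two bounds match, and Assumption 3 removes exactly a factor $\log d$.

## 5. Optimization Algorithm

The proximal map of $\mathcal R$ does not separate over slices, so we use subgradients. Let $\widehat\Sigma=\frac1n\sum_i\mathrm{vec}(X^{(i)})\mathrm{vec}(X^{(i)})^\top$, $L=\max\{1,\|\widehat\Sigma\|_{\rm op}\}$ and $\Lambda=\sum_e\lambda_e$.

**Algorithm 1** (Projected subgradient method). Start from $A_0=\widetilde A$ and repeat:

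1. For each $e\in E$, replace every nonzero singular value $s$ of every $e$-slice of $A_t$ by $p'_{\lambda_e}(s)$. Let $Z_t$ be the sum of the resulting $|E|$ tensors.
2. Let $A_{t+1}$ be the Euclidean projection of $A_t-\eta(\nabla\mathcal L(A_t)+Z_t)$ onto $\mathcal C$.

The projection requires only slice SVDs and one projection onto an $\ell_1$ ball.

**Theorem 8** (Computation). *Let $\epsilon>0$ and $\eta=\mu\min\{1/(8L^2),\ \epsilon^2/(32D\Lambda^2)\}$. On the event of Theorem 4, every iterate with $t\ge C\eta^{-1}\log(2+D\Lambda^2/\epsilon^2)$ satisfies (4) with $2\epsilon^2$ added to its right side.*

## 6. Conclusions and Future Work

In the balanced case, additional slice orientations improve the worst-case rate exactly when they close an odd cycle. For incoherent coefficients they help exactly when they lower the independence number. Summed nonconvex penalties realize both gains, and summed nuclear norms realize neither.

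Our constants are not optimized and grow quickly with $N$. Two questions remain open. One is the exact logarithmic factor in Theorem 7 for growing $r$. The other concerns scalar responses: the efficient estimator uses about $rd^{N-1}$ samples, whereas Theorem 7 needs only $\Phi$ up to logarithms.

# Appendix

## A. Proofs of the Theoretical Results

A *response column* of a tensor is the vector in $\mathbb R^{D_0}$ obtained by fixing its last $N-M$ indices. Let $\widehat\Sigma$ act on each response column, and put $W=\frac1n\sum_iX^{(i)}\otimes\xi^{(i)}$. For $\Delta=A-A^\star$,
$$\nabla\mathcal L(A)=\widehat\Sigma\Delta-W,\qquad\mathcal L(A)-\mathcal L(A^\star)=\tfrac12\langle\widehat\Sigma\Delta,\Delta\rangle-\langle W,\Delta\rangle.$$

### A.1. Proof of Theorem 4

For an edge $e$ with arcs $a,\bar a$, the projectors $P_a$ and $P_{\bar a}$ commute. Put $Q_e=(I-P_a)(I-P_{\bar a})$. The penalty for $e$ can absorb noise in the range of $Q_e$. Lemmas 2 and 3 bound the noise that no edge absorbs.

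Call a pair of arcs $(a,b)$ *light* in either of two cases:

- $a=b$ and $w(a)\le\Phi/D$;
- $a$ and $b$ form, in some order, a path $j\to k\to l$ with $l\ne j$ and weight at most $\Phi/D$.

By (2), **every direction of $G$ contains a light pair**.

**Lemma 1.** *For each arc $a=(j\to k)$, let $f_a(x)\ge0$ be independent of $x_k$ and satisfy $\sum_{x_j}f_a(x)\le r_{\{j,k\}}$. Then $\sum_xf_a(x)\le w(a)D$. If $b=(k\to l)$, then $\sum_xf_a(x)f_b(x)\le w(a)w(b)D$. In particular, $\operatorname{tr}(P_aP_b)\le\Phi$ for every light pair.*

*Proof.* The first bound follows by summing over $x_j$. For the second, sum first over $x_k$, on which only $f_b$ depends, and then over $x_j$.

The leverage scores $h_a$ satisfy the hypotheses, and $\operatorname{tr}P_a=\sum_xh_a(x)$. For a two-arc path, $P_a$ acts within mode-$j$ fibers and $P_b$ within mode-$k$ fibers. Hence only diagonal entries contribute to the trace of the product, and $\operatorname{tr}(P_aP_b)=\sum_xh_a(x)h_b(x)$. ∎

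**Lemma 2.** *There are linear maps $K$ and $K_e$, depending only on $A^\star$, with*
$$I=K+\sum_{e\in E}Q_eK_e,\qquad\|K_e\|_{\rm op}\le C,\tag{5}$$
*and $\|K\|_{\rm HS}^2\le C\Phi$.*

*Proof.* Regard each edge as a Boolean variable whose two literals are its arcs. The formula with a clause $\bar a\vee\bar b$ for each light pair $(a,b)$ is unsatisfiable. A 2-CNF formula is unsatisfiable exactly when some literal and its negation can be reached from each other in its implication graph (Aspvall et al., 1979). So there is a closed sequence of arcs $a_0,a_1,\dots,a_\ell=a_0$, with $\ell\le4|E|$, that visits $\bar a_0$ and has every pair $(a_i,\bar a_{i+1})$ light. We run this refutation on vectors, in the spirit of the semidefinite relaxation of Goemans & Williamson (1995).

For each edge $e$ choose one arc $a$, and put $B_a=P_a$ and $B_{\bar a}=(I-P_a)P_{\bar a}$. Then $B_a,B_{\bar a},Q_e$ are mutually orthogonal projectors with sum $I$. Also $B_b\preceq P_b$ for every arc $b$. By Lemma 1, the maps $T_i=B_{a_i}B_{\bar a_{i+1}}$ satisfy
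$$\|T_i\|_{\rm HS}^2=\operatorname{tr}(B_{a_i}B_{\bar a_{i+1}})\le\operatorname{tr}(P_{a_i}P_{\bar a_{i+1}})\le\Phi.$$

Put $\varepsilon=1/(8\ell^2)$. Let $V$ be the span of the eigenvectors of $\sum_eQ_e$ with eigenvalue at most $\varepsilon^2$. We claim that $\dim V\le\ell\Phi/\varepsilon^2$.

Suppose not. Each $T_i$ has at most $\Phi/\varepsilon^2$ singular values above $\varepsilon$. Some unit $v\in V$ is then orthogonal to all the corresponding right singular vectors. It satisfies $\|T_iv\|_F\le\varepsilon$ and $\|Q_ev\|_F\le\varepsilon$ for all $i$ and $e$.

Put $v_i=B_{a_i}v$, and let $e$ be the edge of $a_{i+1}$. Since $\langle v_i,v\rangle=\|v_i\|_F^2$ and $v-v_{i+1}=B_{\bar a_{i+1}}v+Q_ev$,
$$\|v_i\|_F^2-\langle v_i,v_{i+1}\rangle=\langle v,T_iv\rangle+\langle v_i,Q_ev\rangle\le2\varepsilon.$$
Summing around the closed sequence gives $\sum_{i<\ell}\|v_{i+1}-v_i\|_F^2\le4\ell\varepsilon$. The sequence visits $\bar a_0$, so Cauchy–Schwarz gives
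$$\|B_{a_0}v-B_{\bar a_0}v\|_F^2\le4\ell^2\varepsilon=\tfrac12 .$$
By orthogonality, the left side equals $1-\|Q_ev\|_F^2\ge1-\varepsilon^2$, where $e$ is now the edge of $a_0$. This contradiction proves the claim.

Let $K$ be the projector onto $V$. Let every $K_e$ be the inverse of $\sum_{e'}Q_{e'}$ on $V^\perp$, and zero on $V$. Then (5) holds with $\|K_e\|_{\rm op}\le\varepsilon^{-2}$. ∎

**Lemma 3.** *There are also maps satisfying (5) with $\|K\|_{\rm HS}^2\le C\Psi(A^\star)$.*

*Proof.* Order the edges. Let $K$ be the ordered product of all the maps $I-Q_e$, and let $K_e$ be the product of the factors to the right of $I-Q_e$. Telescoping gives (5).

Substitute $I-Q_e=P_a+P_{\bar a}-P_aP_{\bar a}$. This writes $K$ as a signed sum of $3^{|E|}$ products of projectors $P_a$. In each product, the tails of the arcs form a vertex cover $J$.

Apply such a product to $1_x$, one factor at a time. Until an arc with tail $j$ is used, the current tensor is supported on $\{y:y_j=x_j\}$. Each mode-$j$ fiber thus has at most one nonzero entry. The first arc with tail $j$ therefore multiplies the squared norm by at most $\theta_j$. All other factors are contractions, so the final squared norm is at most $\prod_{j\in J}\theta_j$. Summing over $x$ and using the triangle inequality gives $\|K\|_{\rm HS}\le3^{|E|}\sqrt{\Psi(A^\star)}$. ∎

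We next use a standard consequence of the escape theorem of Gordon (1988). Let $\mathcal K\subset\mathbb R^{D_0}$ be a cone, and let $\omega=\mathbb E\sup\{\langle g,v\rangle:v\in\mathcal K,\ \|v\|_2\le1\}$ be its Gaussian width. If $n\ge C\omega^2$, then with probability at least $1-2e^{-cn}$,
$$v^\top\widehat\Sigma v\ge\mu\|v\|_2^2\quad\text{for all }v\in\mathcal K.\tag{6}$$

**Lemma 4.** *With probability at least $1-2e^{-cn}$, every $\Delta$ satisfies $\langle\widehat\Sigma\Delta,\Delta\rangle\ge\mu\|\Delta\|_F^2-\tau\|\Delta\|_{e_0}^2$.*

*Proof.* If $\tau=0$, apply (6) to the whole space. Otherwise, let $|v|$ be the $e_0$-norm of a tensor whose only nonzero response column is $v$. Its unit ball has Gaussian width at most $C\sqrt{m_{e_0}}$, by the usual bound on spectral norms of Gaussian matrices.

Apply (6) to the cone $\{v:\tau|v|^2\le\mu\|v\|_2^2\}$. This gives $v^\top\widehat\Sigma v\ge\mu\|v\|_2^2-\tau|v|^2$ for all $v$, since the right side is negative outside the cone.

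It remains to sum over the response columns $\Delta_t$ and use $(\sum_t|\Delta_t|^2)^{1/2}\le\|\Delta\|_{e_0}$. This inequality is an equality when $\Delta$ is a rank-one matrix in a single $e_0$-slice. The general case follows from the slice SVDs and the triangle inequality. ∎

**Lemma 5.** *The function $\mathcal R+\frac{\zeta|E|}2\|\cdot\|_F^2$ is convex, and $Z_t\in\partial\mathcal R(A_t)$ in Algorithm 1. Under Assumption 3, $\partial\mathcal R(A^\star)$ contains $\sum_eZ_e$ whenever $Q_eZ_e=Z_e$ and $\|Z_e\|_{e,*}\le\lambda_e$ for all $e$.*

*Proof.* The function $f(s)=\sum_i(p_\lambda(s_i)+\zeta s_i^2/2)$ is convex and invariant under signed permutations. By Lewis (1995), its composition with the singular value map is convex. The subgradients at $\mathbf M$ are the matrices $\mathbf U\operatorname{diag}(g)\mathbf V^\top$, where $\mathbf M=\mathbf U\operatorname{diag}(s)\mathbf V^\top$ is any SVD and $g\in\partial f(s)$. Apply this to each slice. The subgradients of $p_\lambda$ at zero fill $[-\lambda,\lambda]$, and its derivative vanishes on $[\gamma\lambda,\infty)$. ∎

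*Proof of Theorem 4.* Take the maps from whichever of Lemmas 2 and 3 gives the smaller bound. Abbreviate $\lambda=\lambda_{e_0}$, $S=S_{e_0}$ and $Q=Q_{e_0}$. The sample size condition ensures $\tau S\le\mu/384$.

**The noise.** Fix $B$ with $\|B\|_F\le1$. After an SVD, $\langle W,B\rangle$ has the law of $\frac\sigma n\sum_{i,s}b_sg_{is}g'_{is}$, with independent standard Gaussians and $\sum_sb_s^2\le\kappa$. Bernstein's inequality gives
$$\mathbb P\big(|\langle W,B\rangle|>C\sigma(\sqrt{u/n}+u/n)\big)\le2e^{-u}.\tag{7}$$
Take a union bound over slices and over $1/4$-nets of their left and right unit spheres. Since $\|Q_eK_e\|_{\rm op}\le C$, with probability at least $1-\delta/3$,
$$\|W\|_{e_0,*}\le\lambda/2,\qquad\|Q_eK_eW\|_{e,*}\le\lambda_e/2\quad(e\in E).\tag{8}$$
The variable $\|KW\|_F^2$ is a nonnegative Gaussian polynomial of degree four, with mean at most $\kappa\sigma^2\|K\|_{\rm HS}^2/n$. By hypercontractivity, with probability at least $1-\delta/3$,
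$$\|KW\|_F^2\lesssim\sigma^2\log^2(1/\delta)\min\{\Phi,\Psi(A^\star)\}/n.\tag{9}$$
We work on the event where (8), (9) and Lemma 4 hold.

**The side constraint.** The $e_0$-slices of $(I-Q)\Delta$ have total rank at most $2S$, so
$$\|(I-Q)\Delta\|_{e_0}\le\sqrt{2S}\,\|\Delta\|_F.\tag{10}$$
Let $\Delta=\widetilde A-A^\star$. The optimality of $\widetilde A$, (8), and the identity $\|A^\star+Q\Delta\|_{e_0}=\|A^\star\|_{e_0}+\|Q\Delta\|_{e_0}$ give
$$0\le\langle\widehat\Sigma\Delta,\Delta\rangle\le3\lambda\|(I-Q)\Delta\|_{e_0}-\lambda\|Q\Delta\|_{e_0}.$$
Hence $\|\Delta\|_{e_0}\le4\sqrt{2S}\|\Delta\|_F$, and Lemma 4 gives $\langle\widehat\Sigma\Delta,\Delta\rangle\ge\frac\mu2\|\Delta\|_F^2$. It follows that
$$\|\widetilde A-A^\star\|_F\le6\lambda\sqrt{2S}/\mu,\qquad\|\widetilde A-A^\star\|_{e_0}\le48\lambda S/\mu.\tag{11}$$
Thus $A^\star\in\mathcal C$, and $4\tau\|A-A^\star\|_{e_0}\le\lambda$ for all $A\in\mathcal C$.

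**The main inequality.** Let $A\in\mathcal C$, $\Delta=A-A^\star$ and $Z\in\partial\mathcal R(A)$. By (10) and $\|Q\Delta\|_{e_0}\le\|\Delta\|_{e_0}$,
$$\tau\|\Delta\|_{e_0}^2\le2\tau\|Q\Delta\|_{e_0}^2+4\tau S\|\Delta\|_F^2\le\tfrac\lambda2\|Q\Delta\|_{e_0}+4\tau S\|\Delta\|_F^2.\tag{12}$$
As in convex denoising (Oymak & Hassibi, 2016), we compare the noise with a subgradient at the truth. Choose $F=QF$ with $\|F\|_{e_0,*}\le1$ and $\langle F,\Delta\rangle=\|Q\Delta\|_{e_0}$. By (5), (8) and Lemma 5,
$$Z^\star=\sum_eQ_eK_eW+\tfrac\lambda2F=W-KW+\tfrac\lambda2F$$
belongs to $\partial\mathcal R(A^\star)$. Convexity in Lemma 5 gives $\langle Z-Z^\star,\Delta\rangle\ge-\zeta|E|\|\Delta\|_F^2$. Combining this with Lemma 4 and (12),
$$\begin{aligned}\langle\nabla\mathcal L(A)+Z,\Delta\rangle&\ge\langle\widehat\Sigma\Delta,\Delta\rangle+\tfrac\lambda2\|Q\Delta\|_{e_0}-\zeta|E|\|\Delta\|_F^2-\langle KW,\Delta\rangle\\&\ge\tfrac\mu2\|\Delta\|_F^2-\|KW\|_F\|\Delta\|_F.\end{aligned}\tag{13}$$
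At a stationary point the left side is nonpositive for some $Z$, because $A^\star\in\mathcal C$. So $\|\Delta\|_F\le2\|KW\|_F/\mu$, and (9) finishes the proof. ∎

### A.2. Proof of Theorem 5

**Lemma 6.** *There is a set $\Omega$ of at least $(2N)^{-4}\Phi$ positions such that every tensor supported on $\Omega$ lies in $\Theta$.*

*Proof.* Fix a direction $o$ attaining (2) and a prime $p\in[N,2N]$. Put $t_j=\lceil\log_pd_j\rceil$. For $a=(j\to k)$ in $o$, put $\ell_a=t_j-\lfloor\log_pr_{\{j,k\}}\rfloor$. Then $0\le\ell_a\le t_j$ and $p^{-\ell_a}\ge w(a)/p^2$.

Let $u_j$ be the largest $\ell_a$ among arcs of $o$ leaving $j$, or zero if there are none. Let
$$s=\max_{a=(j\to k)\in o}(\ell_a+u_k).$$
This is a sum of the $\ell_a$ along a path with one or two arcs, so $p^{-s}\ge p^{-4}\Phi/D$. Also $u_j\le s$ for all $j$.

Among polynomials over $\mathbb F_p$ of degree less than $s$, let $V_j$ be the multiples of $(z-j)^{s-u_j}$. Then $\dim V_j=u_j$. For $a=(j\to k)$ in $o$,
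$$\dim(V_j\cap V_k)=\max\{0,u_j+u_k-s\}\le u_j-\ell_a.$$
Choose maps $\phi_j:\{1,\dots,d_j\}\to V_j$ that take each value at most $p^{t_j-u_j}$ times. Let $\Omega$ be a largest level set of $\sum_j\phi_j(x_j)$. Then $|\Omega|\ge Dp^{-s}\ge p^{-4}\Phi$.

Fix $a=(j\to k)$ in $o$ and a $\{j,k\}$-slice. For $x\in\Omega$ in this slice, $\phi_j(x_j)$ lies in a fixed coset of $V_k$, hence in a fixed coset of $V_j\cap V_k$. So $x_j$ takes at most $p^{t_j-\ell_a}\le r_{\{j,k\}}$ values. The slice therefore has at most $r_{\{j,k\}}$ nonzero rows. ∎

*Proof of Theorem 5.* Suppose a parameter class contains balls of arbitrarily large radius in a $k$-dimensional subspace. Take one of radius $R$, where $R^2=\sigma^2k\log2/(2\kappa n)$. It contains $8^k$ points at mutual distance at least $R/8$. Their pairwise Kullback–Leibler divergences are at most $2\kappa nR^2/\sigma^2=k\log2$. By Fano's inequality, every estimator has error at least $R/16$ with probability at least $1/3$ at one of these points.

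For the first claim, use the subspace of tensors supported on $\Omega$. A generic element maximizes all slice ranks within this subspace. On a small ball around it, the ranks are constant and the nonzero singular values are bounded away from zero. Dilating this ball gives the required balls.

For the second claim, let $J$ be a smallest vertex cover. Use the subspace of tensors that depend on $x_j$ only through $x_j\bmod r$ for each $j\in J$. It has dimension $r^{N-\alpha}d^\alpha$ and contains $A^\circ$. It lies in $\Theta$, since each $e$-slice has at most $r$ distinct rows or at most $r$ distinct columns. Near $A^\circ$ these slices have rank exactly $r$, so their leverage scores vary continuously. A small ball around $A^\circ$ is therefore $2$-incoherent, and we dilate it as before. ∎

### A.3. Proof of Theorem 6

We adapt the argument of Oymak et al. (2015) to noisy estimation. Put
$$U=A^\star/t,\qquad S=rd^{N-2},\qquad b=\sigma\sqrt{D/n},\qquad\rho=\sigma\sqrt{rd^{N-1}/n},$$
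so that $\rho\le b\le t$. Let $\varepsilon$ be a small constant.

Given the design, $W$ is Gaussian with covariance $\sigma^2(\widehat\Sigma\otimes I)/n$. With the stated probability, $cI\preceq\widehat\Sigma\preceq CI$, $cb\le\|W\|_F\le Cb$ and $|\langle W,U\rangle|\le\varepsilon\rho$. Here $c$ and $C$ do not depend on $\varepsilon$.

Suppose that $\Delta=\widehat A-A^\star$ has $\|\Delta\|_F\le\varepsilon\rho$. By optimality, $Z=W-\widehat\Sigma\Delta$ is a subgradient of $\sum_e\lambda_e\|\cdot\|_e$ at $\widehat A$. Hence
$$cb/2\le\|Z\|_F\le\Lambda d^{(N-1)/2},$$
which gives $\Lambda\sqrt S\ge c\rho/2$. Since $\|U\|_{e,*}=S^{-1/2}$ for every $e$,
$$\langle Z,\widehat A\rangle=\sum_e\lambda_e\|\widehat A\|_e\ge\Lambda\sqrt S\,\langle U,\widehat A\rangle\ge c\rho t/4.$$
On the other hand,
$$\langle Z,\widehat A\rangle=t\langle W,U\rangle+\langle W,\Delta\rangle-\langle\widehat\Sigma\Delta,\widehat A\rangle\le(1+3C)\varepsilon\rho t.$$
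These bounds contradict each other when $\varepsilon$ is small. ∎

### A.4. Proof of Theorem 7

We reconstruct any $A\in\Theta$ from $O(\Phi)$ of its entries, using logarithmically many rounds.

**Lemma 7.** *We have $\dim\Theta\le C\Phi$. In the balanced case, $\{A\in\Theta:\|A\|_F\le1\}$ has a $D^{-1/2}$-net with at most $e^{CH}$ points.*

*Proof.* Fix $A\in\Theta$.

**Seeds.** Order the indices of each mode independently and uniformly at random. Give the index in position $s$ the *level* $\lceil\log_2s\rceil$. For an arc $a=(j\to k)$, view the $\{j,k\}$-slices with rows indexed by mode $j$. Call a row *new* if it is not in the span of the rows of lower level in its slice. Let $\iota_a(x)$ indicate that the row through $x$ is new.

For a given slice, let $g(t)$ be the probability that the row in position $t+1$ is not in the span of the first $t$ rows. Then $\sum_tg(t)$ is the rank of the slice. The first $\lfloor s/2\rfloor$ positions have lower level than position $s$. By exchangeability, the expected number of new rows is at most $\sum_sg(\lfloor s/2\rfloor)\le2r_{\{j,k\}}$. Hence $f_a=\frac12\mathbb E\iota_a$ satisfies the hypotheses of Lemma 1.

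Call $x$ a *seed* if every edge has an arc $a$ with $\iota_a(x)=1$. A seed has $\iota_a(x)\iota_b(x)=1$ for some light pair $(a,b)$. For $a\ne b$ these two indicators are independent, because they depend on the orderings of different modes. By Lemma 1, the expected number of seeds is at most $C\Phi$.

By Markov's inequality, we can fix orderings for which the numbers of seeds and of new rows are both at most three times their expectations.

**Reconstruction.** Let $x$ be a position that is not a seed. Then it is an entry $(i,i')$ of an $e$-slice $\mathbf M$, $e\in E$, in which neither its row nor its column is new. Let $I$ and $J$ be the rows and columns of lower level than $i$ and $i'$, respectively.

There are vectors $u,v$ with $\mathbf M_{i,\cdot}=u^\top\mathbf M_{I,\cdot}$ and $\mathbf M_{\cdot,i'}=\mathbf M_{\cdot,J}v$. Let $I'$ and $J'$ index a row basis and a column basis of $\mathbf M_{I,J}$. Then $\mathbf M_{I',J'}$ is invertible and $\mathbf M_{I,J}=\mathbf M_{I,J'}\mathbf M_{I',J'}^{-1}\mathbf M_{I',J}$. Multiplying by $u^\top$ and $v$ gives
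$$\mathbf M_{i,i'}=\mathbf M_{i,J'}\,\mathbf M_{I',J'}^{-1}\,\mathbf M_{I',i'},\tag{14}$$
with value zero if the bases are empty. Every entry on the right has a smaller sum of levels than $x$.

The bases can be recorded economically. Each ordered slice has a *rank profile matrix* (Dumas et al., 2017). This is a partial permutation matrix whose leading submatrices have the same ranks as those of the slice. Its ones inside any leading block index a row basis and a column basis of that block.

Define the *type* of $A$ to be the orderings, the sets of new rows, and the rank profile matrices. The type determines the seeds and the recursion (14). There are finitely many types. The tensors of each type lie in the image of one rational map in at most $C\Phi$ variables, so $\dim\Theta\le C\Phi$.

**Counting.** In the balanced case there are at most $Crd^{N-2}$ new rows and rank profile entries. The logarithm of the number of types is thus at most $C(rd^{N-2}+d)\log d\le C\Phi\log d$.

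Formula (14) is a ratio of polynomials of degree at most one in each of at most $(r+1)^2$ earlier entries. Clearing denominators multiplies degrees by at most $(r+1)^2$, and there are at most $N\lceil\log_2d\rceil$ rounds. So within a type, each entry is a ratio $F_x/G_x$ of polynomials in the seeds, with $G_x$ nonzero at the seed values. Their degrees are at most $k=(r+1)^{2N\lceil\log_2d\rceil}$.

We now count sign patterns, as Srebro et al. (2004) did for matrices. By Warren's theorem in the form of Goldberg & Jerrum (1995), $m\ge s$ polynomials of degree at most $k$ in $s$ variables have at most $(8ekm/s)^s$ patterns in $\{-,0,+\}^m$. Apply this to the polynomials $G_x$ and $F_x-tG_x$, for all $x$ and all $t\in D^{-1}\mathbb Z\cap[-1,1]$. There are at most $e^{CH}$ patterns.

Two tensors in the unit ball with the same type and pattern differ by at most $1/D$ in each entry. Choosing one tensor from each class gives the net. ∎

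*Proof of Theorem 7.* The dimension claim follows from Lemmas 6 and 7.

(i) Let $\Theta'$ be the class with rank $\min(2r,d)$. It contains $\Theta-\Theta$, and its value of $\Phi$ is at most four times larger. By Lemma 7, its unit ball has Gaussian width at most $C\sqrt H$.

Permuting indices within a mode preserves $\Theta'$, and so does zeroing all response columns but one. The cone of response columns of elements of $\Theta'$ therefore has no larger width. Applying (6) to each column gives $\langle\widehat\Sigma\Delta,\Delta\rangle\ge\mu\|\Delta\|_F^2$ on $\Theta'$.

Next apply (7) with $u=CH$ to the net for $\Theta'$ and to all $1_x$. The error from passing to the net is at most $D^{-1/2}\|W\|_F\le\max_x|W_x|$. Hence $\langle W,\Delta\rangle\le C\sigma\sqrt{H/n}\,\|\Delta\|_F$ on $\Theta'$.

These two bounds make $\mathcal L$ coercive on the closed set $\Theta$, so a minimizer exists. The inequality $\mathcal L(\widehat A)\le\mathcal L(A^\star)$ then gives the claim.

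(ii) Put $k=\lfloor d^{N-2}/N^2\rfloor$. Choose $k$ positions in turn, no two in a common slice. Each choice excludes at most $N^2d^2/2$ positions, so there are at least $(D/2k)^k$ such sets.

Each set shares more than $k/2$ positions with at most $2^k(2eD/k)^{k/2}$ others. Since $D/k\ge d^2$, for large $d$ we can greedily select $d^{k/2}$ sets with pairwise intersections of size at most $k/2$.

Multiply their indicators by $t=c\sigma\sqrt{(\log d)/n}$. The resulting tensors lie in $\Theta$ and have mutual squared distances at least $t^2k$. Their pairwise divergences are at most $\kappa c^2k\log d$. For small $c$, Fano's inequality gives the claim. ∎

### A.5. Proof of Theorem 8

Put $\Delta_t=A_t-A^\star$ and $g_t=\nabla\mathcal L(A_t)+Z_t$. Inequality (13) gives
$$\langle g_t,\Delta_t\rangle\ge\tfrac\mu4\|\Delta_t\|_F^2-\|KW\|_F^2/\mu.$$
Assumption 1 implies $0\le p'_\lambda\le\lambda$ on $(0,\infty)$. Together with (8), this gives $\|g_t\|_F\le L\|\Delta_t\|_F+2\Lambda\sqrt D$.

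Projection onto $\mathcal C$ does not increase the distance to $A^\star\in\mathcal C$. Since $\eta\le\mu/(8L^2)$,
$$\|\Delta_{t+1}\|_F^2\le(1-\eta\mu/4)\|\Delta_t\|_F^2+2\eta\|KW\|_F^2/\mu+8\eta^2D\Lambda^2.$$
Iterating, and using the second bound on $\eta$,
$$\|\Delta_t\|_F^2\le e^{-\eta\mu t/4}\|\Delta_0\|_F^2+8\|KW\|_F^2/\mu^2+\epsilon^2.$$
By (11), $\|\Delta_0\|_F^2\le CD\Lambda^2$, so the first term is at most $\epsilon^2$ for the stated $t$. The bound (9) completes the proof. ∎
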